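# THE ADVANTAGE OF THE LAST DOUBLE IN BACKGAMMON-LIKE STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the advantage of owning the last double disappears as the permitted number of doubles grows. We work with finite win-or-lose games of chance and skill that end with probability one, in which a double may be offered at any position. For the standard cube, the advantage always disappears if no chance move changes the probability of winning by more than $(233-7\sqrt{385})/492=0.1944\ldots$, and this constant is best possible. In every such game at most one third of the stake survives in the limit, which is also sharp. We further determine the critical jump size for every raising cube of Ju et al. For the tripling cube it is zero.

## Contents

1. Introduction
2. Games with a limited number of doubles
3. Games with small swings
4. Games in which the last double matters
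5. Concluding remarks; limitations and future work

Appendix A. Proofs of auxiliary results

## 1. Introduction

### 1.1. Background on doubling

A backgammon player who holds the doubling cube may offer to double the stake. The opponent either folds and pays the current stake, or accepts and takes over the cube. Keeler and Spencer [KS] modeled the probability of winning by a Brownian motion, and showed that one should double when it reaches $4/5$.

Ju, Leifer, Miller, Padmanabhan, Sun, Tichi, Tocher and Wallace [JLM+] limited the number of doubles to $k$ and found the threshold $\frac45+\frac15(-\frac14)^k$. The parity of $k$ decides who owns the last double, and its effect dies out exponentially. They also introduced the *$(x,y)$-cube*, for which folding costs $x$ times the stake and accepting multiplies the stake by $y$. Their thresholds converge for every *raising cube*, meaning every pair in
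$$R_+=\{(x,y): 0<x<y,\ y>1\}.$$
The standard cube is $(1,2)$.

In an actual game the probability of winning jumps, and the players choose moves. How large may the jumps be before the last double keeps its value, however remote it is?

Doubling with jumps has been studied through simulation by Zadeh and Kobliska [ZK], and through approximate formulas by Janowski [Jan] and Higgins [Hig]. These works aim to locate the doubling and folding points. It is also known that unlimited redoubling can cause trouble. Infinite expectations are discussed in [KS], and players know of very volatile positions in which perpetual redoubling leaves the expected payoff undefined, an observation usually credited to Floyd [Flo]. We know of no earlier result that locates the boundary between this behavior and that of the Brownian model.

### 1.2. Finite stochastic games as a model of backgammon

#### 1.2.1. The game

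A *game* has finitely many positions. Two are terminal: $W$, where Player A has won, and $L$, where Player B has won. Every other position has a nonempty set of successors. The next position is chosen by A (at an *A-position*), by B (at a *B-position*), or at random with fixed positive probabilities (at a *chance position*).

We assume that play ends with probability one, whatever the players do. McMullen proved that backgammon has this property; see [Zar]. The loser pays the stake. As in [JLM+], the holder of the cube may offer it at any position, including a terminal one, and we call every offer a double.

The simplest examples are *walks*. A walk is played on a finite set $Z\subset[0,1]$ containing $L=0$ and $W=1$. From any other point it moves to one of the two neighboring points, with probabilities that make the mean step zero.

#### 1.2.2. Evaluation and swing

The *evaluation* $p(z)$ is the probability that A wins from $z$ under optimal play without a cube. We write $q=1-p$. The *swing* of a game is the largest value of $|p(z')-p(z)|$, where $z$ is a chance position and $z'$ is a successor of $z$. For a walk, $p(z)=z$ and the swing is the longest step.

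#### 1.2.3. Equity and determinacy

Let $E_k(z)$ be the value of position $z$ to a given player who holds the cube, when the stake is $1$ and a total of $k$ doubles remain. We show in Section 2 that
$$E_0\le E_2\le E_4\le\cdots\le E_5\le E_3\le E_1.$$
Let $E^-$ and $E^+$ be the limits of the even and odd terms. Their difference is the lasting advantage of the last double. We call the game *determined* if $E^-=E^+$ at every position, for both players.

The name reflects the game with no limit on doubles. Call a strategy *bounded* if it offers at most $n$ doubles, for some fixed $n$. Its expected payoff is then defined against any opponent. If the holder adopts the bound $n$, the players are playing the game with $2n$ doubles. If the opponent adopts it, they are playing the game with $2n+1$ doubles. Thus $E^-$ is the supremum of what the holder can guarantee with a bounded strategy, and $E^+$ is the corresponding infimum for the opponent.

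### 1.3. Main results

Our main result gives the exact critical swing for the standard cube.

**Theorem 1.1.** *Consider the standard cube, and let*
$$\delta_*=\frac{233-7\sqrt{385}}{492}=0.19441\ldots.$$
*Every game with swing at most $\delta_*$ is determined. For every $\delta>\delta_*$, there is an undetermined game with swing at most $\delta$.*

This is a special case of a result for all raising cubes. Put
$$h=\frac{1+y}{1+x},\qquad t=\frac{y-x}{y(1+x)},\qquad \omega=\max\Big(1,\frac2{1+x}\Big).$$
The limiting Brownian threshold of [JLM+] is $1/(1+t)$. On the interval $[1/(1+t),1/\omega]$, the function
$$\Delta(\ell)=y(1-t)\,\ell\,\frac{(1+t)\ell-1}{(y+t)\ell-1}\tag{1.1}$$
increases strictly from $0$. For $\delta\ge0$, let $\ell(\delta)$ be the largest $\ell$ in this interval with $\Delta(\ell)\le\delta$.

**Theorem 1.2.** *Let $(x,y)\in R_+$.*

1. *If $y+1/y\le 2x$, then every game is determined.*
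2. *If $y+1/y>2x$ and $y<2x+1$, let $\delta_*\in(0,1)$ be the unique solution of*
$$\delta+\Big(h-1+\frac h{2y}\Big)\ell(\delta)=1.\tag{1.2}$$
*Every game with swing at most $\delta_*$ is determined, and for every $\delta>\delta_*$ there is an undetermined game with swing at most $\delta$. For $\delta<\delta_*$ there are $C$ and $\theta<1$, depending only on $x,y,\delta$, such that $|E_k-E^\pm|\le C\theta^k$ in every game with swing at most $\delta$.*
3. *If $y\ge 2x+1$, then there are undetermined walks with arbitrarily small swing.*

Part (3) includes the tripling cube $(1,3)$. For such cubes, the convergence in the Brownian model can be destroyed by an arbitrarily fine discretization.

Our examples for part (2) involve choices by the players. Walks have a critical swing of their own.

**Theorem 1.3.** *Let $(x,y)$ be as in Theorem 1.2(2), and put*
$$\delta_{\rm walk}=\frac{y(1+2x-y)}{(1+y)^2}.$$
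*Every walk with swing at most $\delta_{\rm walk}$ is determined, and this is false for any larger constant. For the standard cube, $\delta_{\rm walk}=2/9$.*

Finally, we find how much the last double can be worth when the swing is unrestricted.

**Theorem 1.4.** *For the standard cube, $E^+-E^-\le 1/3$ at every position of every game. Equality holds for Player A at the point $2/3$ of the walk on $\{0,\frac13,\frac23,1\}$.*

In Section 2 we derive the recurrence for the equities and prove Theorem 1.4. In Section 3 we prove the determinacy statements. The main step is a minimum principle for the sum of the two players' equities as cube holders. In Section 4 we construct the undetermined games.

## 2. Games with a limited number of doubles

Fix $(x,y)\in R_+$ and put $m_0=1-t/\omega$. The following relations are checked in Appendix A:
$$h=1+yt,\quad 0<t<1,\quad \omega<1+t,\quad h\le\frac{\omega(1+y)}2,\quad m_0>\frac12,\quad \frac1{\omega m_0}\le\frac{1+y}2.\tag{2.1}$$

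### 2.1. A maximum principle

For a function $\varphi$ on positions and a nonterminal position $z$, let $M_A\varphi(z)$ be the maximum, minimum or mean of $\varphi$ over the successors of $z$, according as $z$ is an A-position, a B-position or a chance position. Define $M_B$ by exchanging maximum and minimum. Every statement below has a mirror image with the players exchanged, which we use freely.

A *trap* is a nonempty set $S$ of nonterminal positions such that each chance position in $S$ has all its successors in $S$, and each other position in $S$ has some successor in $S$. The players could stay in a trap forever, so our games have no traps.

**Lemma 2.1.** *Suppose that $\varphi\le\psi$ at $W$ and $L$. Suppose also that $\varphi\le M_A\varphi$ and $\psi\ge M_A\psi$ at every position where $\varphi>\psi$. Then $\varphi\le\psi$ everywhere.*

*Proof.* Suppose that $\varphi-\psi$ has a positive maximum $\mu$, and let $S$ be the set where it is attained. On $S$ we have $M_A\varphi-M_A\psi\ge\mu$. At a chance position this forces all successors into $S$. At an A-position, a successor maximizing $\varphi$ lies in $S$. At a B-position, a successor minimizing $\psi$ lies in $S$. So $S$ is a trap, which is impossible. $\square$

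### 2.2. The recurrence

We use the standard fact that a finite turn-based stochastic game with terminal payoffs, which ends with probability one under all strategies, has a value satisfying the one-step optimality equations [Sha, Con]. In particular $p=M_Ap$ and $q=M_Bq$. The fact also applies when finitely many doubles remain.

Let $u_k=(1+E_k)/(1+x)$ when A holds the cube, and let $v_k$ be the same quantity for B when B holds it. Thus $u_0=2p/(1+x)$ and $v_0=2q/(1+x)$.

A double earns the smaller of $x$ and $-y$ times the opponent's equity after accepting. In our normalization, a double by A is therefore worth $f(v_{k-1})$, where
$$f(v)=\min(1,\ h-yv).$$
Note that $f(v)=1$ exactly when $v\le t$. At a terminal position, a winner who holds a usable cube collects $\max(1,x)$, and a loser does not double. Hence $u_k(W)=\omega$ and $u_k(L)=0$ for $k\ge1$.

Given a function $v$, let $\mathcal Av$ be the function $u$ satisfying
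$$u(W)=\omega,\qquad u(L)=0,\qquad u=\max\big(M_Au,\ f(v)\big)\ \text{ at nonterminal positions}.$$
It exists by monotone iteration among functions with values in $[0,\omega]$, and it is unique by Lemma 2.1. Define $\mathcal B$ by exchanging the players. Then
$$u_k=\mathcal Av_{k-1},\qquad v_k=\mathcal Bu_{k-1}\qquad(k\ge1).\tag{2.2}$$

We will often use Lemma 2.1 in the following form.

**Corollary 2.2.** *Suppose that $\psi(W)\ge\omega$, $\psi(L)\ge0$, and $\psi\ge M_A\psi$ at nonterminal positions. If $\mathcal Av\le\psi$ fails somewhere, then $\mathcal Av=f(v)>\psi$ at some nonterminal position.*

It follows that $\mathcal A$ reverses order and is $y$-Lipschitz in the maximum norm. Lemma 2.1 also gives $\mathcal Av\ge\omega p\ge u_0$. So $u_0\le u_j$ and $v_0\le v_j$ for all $j$, and repeated use of (2.2) gives
$$u_0\le u_2\le\cdots\le u_3\le u_1,\qquad v_0\le v_2\le\cdots\le v_3\le v_1.$$
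Write $u^-,v^-$ for the even limits and $u^+,v^+$ for the odd limits.

Call $(u,v)$ a *solution* if $u=\mathcal Av$ and $v=\mathcal Bu$. These are the usual equations for an unlimited cube; compare [Hig, Appendix 1]. Both $(u^+,v^-)$ and $(u^-,v^+)$ are solutions. Any solution satisfies $u\ge u_0$ and $v\ge v_0$, and so by iteration $u^-\le u\le u^+$ and $v^-\le v\le v^+$. Therefore *a game is determined if and only if it has exactly one solution.*

The next bound is proved in Appendix A.

**Lemma 2.3.** *Let $1/(1+t)\le\ell\le1/\omega$ and $m=1-t\ell$. If $v\ge\omega q$ and $v\ge\min(1,q/\ell)$, then $\mathcal Av\le p/m$.*

Taking $\ell=1/\omega$ gives
$$\omega p\le u_k\le p/m_0,\qquad \omega q\le v_k\le q/m_0\qquad(k\ge2).\tag{2.3}$$
The same bounds hold for every solution.

### 2.3. The largest advantage

*Proof of Theorem 1.4.* Here $h=3/2$ and $\omega=1$. Since $E_k=2u_k-1$, it suffices by symmetry to show $u^+-u^-\le1/6$.

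Let $\Lambda\ge1$ be least such that $u^+\le\Lambda u^-$ and $v^+\le\Lambda v^-$. It is finite by (2.3). We claim that $\Lambda\le5/4$.

Suppose not. By symmetry, assume that the ratio $\Lambda$ is attained by $u^+/u^-$. Apply Corollary 2.2 with $\psi=\lambda u^-$ and let $\lambda$ increase to $\Lambda$. Since the game is finite, we obtain a nonterminal position where
$$u^+=f(v^-)=\Lambda u^->0.$$
There $u^-<1$, so $u^-\ge\frac32-2v^+\ge\frac32-2\Lambda v^-$. Also $\Lambda u^-\le\frac32-2v^-$. Subtracting gives $u^-\le2v^-$. Since $u^-+v^-\ge p+q=1$, we get
$$\tfrac32\ \ge\ \Lambda u^-+2v^-\ >\ \tfrac32(u^-+v^-)+\tfrac14(2v^--u^-)\ \ge\ \tfrac32 .$$
This contradiction proves the claim.

Now suppose that $D=u^+-u^-$ exceeds $1/6$ somewhere. By Corollary 2.2 with $\psi=u^-+1/6$, it does so at a nonterminal position where $u^+=f(v^-)$. There the claim gives $D\le u^+/5$ and $D\le2(v^+-v^-)\le v^-/2$. Hence $9D\le u^++2v^-\le3/2$, a contradiction.

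On the walk $\{0,\frac13,\frac23,1\}$, the recurrence gives $u_1=\frac54p$ and $v_1=\frac54q$ at the two interior points, and then $(u_2,v_2)=(p,q)=(u_0,v_0)$. So A's equity at $2/3$ alternates between $1/3$ and $2/3$. $\square$

## 3. Games with small swings

When A doubles and B accepts, a solution satisfies $u+yv=h$. Along this line, a small relative change in $v$ produces a relative change in $u$ that is $yv/u$ times as large. We will bound this factor by bounding $u+v$ from below.

The lines $u+yv=h$ and $u+v=s$ meet at the point with coordinates
$$\bar u(s)=\frac{ys-h}{y-1},\qquad \bar v(s)=\frac{h-s}{y-1}.$$
Put
$$\rho(s)=\frac{y\,\bar v(s)}{\bar u(s)},\qquad \sigma(s)=s-1+\bar u(s),\qquad s_*=\frac{h(1+y)}{2y}.$$
The functions $\bar u$ and $\sigma$ are strictly increasing, and $\rho$ is strictly decreasing where $\bar u>0$. We have $s_*<h$ and
$$\bar u(s_*)=\frac h2,\qquad \rho(s_*)=1,\qquad \sigma(s_*)=h-1+\frac h{2y},\qquad \bar u(1+t)=1.$$

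Since $s_*>2/(1+x)$ always holds, the three cases of Theorem 1.2 are, respectively,
$$s_*\le1,\qquad \omega<s_*<1+t,\qquad s_*\ge1+t.\tag{3.1}$$
In the middle case $h<2$ and $0<\sigma(s_*)<\sigma(1+t)=1+t$. The left side of (1.2) is then continuous, strictly increasing, below $1$ at $\delta=0$, and above $1$ at $\delta=1$. So $\delta_*$ is well defined.

### 3.1. A minimum principle for the sum of the equities

We first need to know that the cube retains some value when the swing is small. The following estimate is a worst-case counterpart of the cube efficiency in [Jan, Hig]. Its proof is in Appendix A.

**Lemma 3.1.** *Let $\delta\ge0$, and suppose that $\ell=1/\omega$ or $\ell(\delta)<\ell<1/\omega$. There is $k_0=k_0(x,y,\delta,\ell)$ such that, in every game with swing at most $\delta$,*
$$u_k\ge\min(1,p/\ell),\qquad v_k\ge\min(1,q/\ell)\qquad(k\ge k_0).$$
*Consequently, every solution of such a game satisfies these bounds with $\ell=\ell(\delta)$.*

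Call $(u,v)$ a *supersolution* if $u(W)=v(L)=\omega$ and, at nonterminal positions,
$$u\ge\max(M_Au,f(v)),\qquad v\ge\max(M_Bv,f(u)).$$
A position is *live* for a pair $(u,v)$ if $u<1$ and $v<1$ there. At a live position of a supersolution we have $u+yv\ge h$ and $v+yu\ge h$. Equivalently,
$$u\le\bar u(u+v),\qquad v\le\bar u(u+v).\tag{3.2}$$

**Lemma 3.2.** *In a game with swing at most $\delta$, let $(u,v)$ be a supersolution with $u\ge\min(1,p/\ell)$ and $v\ge\min(1,q/\ell)$, where $\ell>0$. If $\delta+\ell\sigma(s)\le1$, then $u+v\ge s$ at every live position.*

*Proof.* We may assume that live positions exist. Let $r<2$ be the minimum of $u+v$ over them, and let $S$ be the set of live positions attaining it. No position in $S$ is terminal.

Let $z\in S$ be an A-position, and let $z'$ be a successor minimizing $v$. Then
$$u(z')\le M_Au(z)\le u(z),\qquad v(z')=M_Bv(z)\le v(z),$$
so $z'\in S$. Likewise, every B-position in $S$ has a successor in $S$. Since $S$ is not a trap, it contains a chance position $z$ with a successor outside $S$.

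The mean of $u+v$ over the successors of $z$ is at most $r$, and each live successor has $u+v\ge r$. If every non-live successor had $u+v>r$, then all successors would lie in $S$. So there is a non-live successor $z'$ with $u(z')+v(z')\le r$.

By symmetry, assume $u(z')\ge1$. Then $v(z')\le r-1<1$, so $q(z')\le\ell(r-1)$. At $z$ we have $u(z)<1$, so (3.2) gives $p(z)\le\ell u(z)\le\ell\bar u(r)$. Therefore
$$\delta\ \ge\ p(z')-p(z)\ \ge\ 1-\ell\sigma(r).$$
It follows that $\sigma(r)\ge\sigma(s)$, and hence $r\ge s$. $\square$

### 3.2. A contraction estimate

We compare equities through their ratios, in the manner of Thompson's metric [Tho].

**Lemma 3.3.** *Let $s_*\le s\le h$ and $1\le\Lambda\le(1+y)/2$. Let $v$ and $\tilde v$ lie between $\omega q$ and $q/m_0$, with $\tilde v\le\Lambda v$. Put $u=\mathcal Av$ and $\tilde u=\mathcal A\tilde v$. If $\tilde u+\tilde v\ge s$ at every position that is live for $(\tilde u,\tilde v)$, then*
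$$u\le\Lambda'\tilde u,\qquad\text{where }\ \Lambda'=1+\rho(s)\Big(1-\frac1\Lambda\Big).$$

*Proof.* We have $0\le\rho(s)\le1$, so $\Lambda'\ge1$. If the conclusion fails, Corollary 2.2 gives a nonterminal position where $u=f(v)>\Lambda'\tilde u$. We work at this position.

Clearly $\tilde u<1$. By (2.1),
$$\omega(1-q)\le u\le h-y\omega q\le\omega\Big(\frac{1+y}2-yq\Big).$$
Thus $q\le1/2$, and $\tilde v\le1/(2m_0)<1$. The position is therefore live for $(\tilde u,\tilde v)$, and
$$\tilde u+\tilde v\ge s,\qquad \tilde u+y\tilde v\ge h.$$
Both inequalities are equalities at $(\bar u,\bar v)=(\bar u(s),\bar v(s))$. Taking convex combinations gives
$$\tilde u+\kappa\tilde v\ge\bar u+\kappa\bar v\qquad(1\le\kappa\le y).$$

Since $1\le\Lambda\Lambda'\le2\Lambda-1\le y$, we may take $\kappa=y/(\Lambda\Lambda')$. Multiply by $\Lambda'$ and use $\Lambda'\bar u=\bar u+y\bar v(1-1/\Lambda)$. This yields
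$$\Lambda'\tilde u\ \ge\ \Lambda'\bar u+\frac{y\bar v}\Lambda-\frac{y\tilde v}\Lambda\ =\ h-\frac{y\tilde v}\Lambda\ \ge\ h-yv\ \ge\ u,$$
a contradiction. $\square$

**Corollary 3.4.** *If every solution satisfies $u+v\ge s_*$ at its live positions, then the game is determined.*

*Proof.* Let $\Lambda\ge1$ be least such that $u^+\le\Lambda u^-$ and $v^+\le\Lambda v^-$. By (2.1) and (2.3), $\Lambda\le(1+y)/2$. Apply Lemma 3.3 with $s=s_*$, $v=v^-$ and $\tilde v=v^+$, and apply its mirror image. We obtain $\Lambda\le2-1/\Lambda$, which forces $\Lambda=1$. $\square$

### 3.3. General games

*Proof of the determinacy statements in Theorem 1.2.* In case (1), every solution has $u+v\ge\omega\ge s_*$. In case (2), if the swing is at most $\delta_*$, then Lemmas 3.1 and 3.2 with $\ell=\ell(\delta_*)$ give $u+v\ge s_*$ at live positions. In both cases Corollary 3.4 applies.

For the rate, let $\delta<\delta_*$. By continuity, we can choose $\ell$ as in Lemma 3.1 and $s\in(s_*,h)$ with $\delta+\ell\sigma(s)\le1$. Put $\theta=\rho(s)\in(0,1)$.

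Let $k\ge\max(k_0,2)$, and write $\{k,k+1\}=\{i,j\}$ with $i$ even and $j$ odd. Let $\Lambda_k\ge1$ be least such that $u_j\le\Lambda_ku_i$ and $v_j\le\Lambda_kv_i$. Again $\Lambda_k\le(1+y)/2$.

Since $u_{j-1}\le u_{j+1}$, we have $v_j\ge f(u_{j-1})\ge f(u_{j+1})$. So $(u_{j+1},v_j)$ is a supersolution, and Lemma 3.2 applies to it. Lemma 3.3 with $v=v_i$ and $\tilde v=v_j$, together with its mirror image, now gives
$$\Lambda_{k+1}-1\le\theta(\Lambda_k-1).$$
The limit lies between $u_k$ and $u_{k+1}$, which differ by at most $\omega(\Lambda_k-1)$. The same holds for $v$. The finitely many smaller values of $k$ are absorbed into $C$, since $0\le u_k,v_k\le\omega$. $\square$

### 3.4. Walks

On a walk, $M_A$ and $M_B$ are the same averaging operator $M$. The inequality $\varphi\ge M\varphi$ says that $\varphi$ is concave on $Z$.

*Proof of the determinacy statement in Theorem 1.3.* Note that $\delta_{\rm walk}=(1-h/2)/s_*$. Let $(u,v)$ be a solution that has a live position. Both functions are concave, so $\{u<1\}$ is an initial segment of $Z$ and $\{v<1\}$ is a final segment. Let $a$ be the last point with $u<1$, and let $b$ be the next point. Then $a$ is the last live point.

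On $Z\cap[0,a]$ we have $u\ge h-yv$; at $0$ this follows from $h\le y\omega$. So at points strictly between $0$ and $a$,
$$f(v)\le h-yv\le M(h-yv)\le Mu,$$
and hence $u=Mu$. Thus $u(z)=\alpha z$ for $z\le a$ and some $\alpha>0$. Concavity gives $\alpha b\ge u(b)\ge1$. Similarly, $v(z)=\beta(1-z)$ wherever $v<1$.

By symmetry, assume $\alpha\le\beta$. Then the minimum of $u+v$ over live points is attained at $a$ and is at least $\alpha$. If this minimum is less than $s_*$, then $\alpha<s_*$, and (3.2) gives $\alpha a<h/2$. Hence
$$b-a>\frac{1-h/2}\alpha>\delta_{\rm walk}.$$
So if the swing is at most $\delta_{\rm walk}$, Corollary 3.4 applies. $\square$

## 4. Games in which the last double matters

We verify solutions on walks with two observations. Suppose that $u$ and $v$ are concave, with $u(0)=v(1)=0$ and $u(1)=v(0)=\omega$.

- We have $u=\mathcal Av$ provided that $u\ge f(v)$, with equality at every corner of $u$.
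- If $u$ is linear on $[0,z]$ and $u(z)\ge h-yv(z)$, then $u\ge h-yv$ throughout $[0,z]$. Indeed, $h-yv$ is convex and is at most $0$ at $0$.

### 4.1. Walks with two long steps

Fix $s$ with $\omega<s<1+t$, and put $a=\bar u(s)/s$. The inequality $s>2/(1+x)$ gives $\bar u(s)>\bar v(s)$, and $s<1+t$ gives $\bar u(s)<1$. Hence $1/2<a<1/s$.

Let $1/s<b<1$. Let $Z$ be a finite set, symmetric about $1/2$, that contains $0,a,b,1$ and no point of $(a,b)$. Define $U_\alpha$ on $Z$ by $U_\alpha(z)=\alpha z$ for $z\le a$, and by linear interpolation between $U_\alpha(b)=1$ and $U_\alpha(1)=\omega$ for $z\ge b$. Put $V_\alpha(z)=U_\alpha(1-z)$.

**Lemma 4.1.** *If $b$ is close enough to $1/s$, then for every such $Z$ and all sufficiently small $|\varepsilon|$,*
$$\mathcal AV_{s+\varepsilon}=U_{s-\rho(s)\varepsilon},\qquad \mathcal BU_{s+\varepsilon}=V_{s-\rho(s)\varepsilon}.$$
*If moreover $s\le s_*$, then the walk on $Z$ is undetermined.*

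*Proof.* The slopes of $U_s$ are
$$s,\qquad \frac{1-sa}{b-a},\qquad \frac{\omega-1}{1-b}.$$
The first exceeds the second because $sb>1$. As $b$ decreases to $1/s$, the second tends to $s$ and the third to $s(\omega-1)/(s-1)<s$. So for $b$ near $1/s$, the function $U_\alpha$ is concave for all $\alpha$ near $s$.

Put $\beta=s+\varepsilon$ and $\alpha=s-\rho(s)\varepsilon$. Since $\rho(s)=y(1-a)/a$, we have $\alpha a+y\beta(1-a)=h$. Thus $U_\alpha=h-yV_\beta<1$ at $a$, and $U_\alpha\ge f(V_\beta)$ on $[0,a]$.

Since $s(1-b)<s-1<t$, we have $f(V_\beta)=1$ on $[b,1]$ for small $|\varepsilon|$. There $U_\alpha\ge1$, with equality at $b$. This proves $\mathcal AV_\beta=U_\alpha$, and the second identity follows by symmetry.

In particular, $(U_s,V_s)$ is a solution. If $s\le s_*$, then $\rho(s)\ge1$, so for small $\varepsilon>0$,
$$\mathcal{BA}V_{s+\varepsilon}=V_{s+\rho(s)^2\varepsilon}\ge V_{s+\varepsilon}.$$
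The map $\mathcal{BA}$ is continuous, preserves order, and takes values at most $\omega$. Its iterates on $V_{s+\varepsilon}$ therefore increase to a fixed point $v\ne V_s$. Then $(\mathcal Av,v)$ is a second solution. $\square$

*Proof of Theorem 1.2(3) and of sharpness in Theorem 1.3.* All steps other than those across $(a,b)$ and $(1-b,1-a)$ can be made arbitrarily short. So the swing can be made arbitrarily close to $(1-\bar u(s))/s$.

In case (3), every $s\in(\omega,1+t)$ satisfies $s\le s_*$ by (3.1), and this quantity tends to $0$ as $s\to1+t$. In case (2), we take $s=s_*$, and it equals $\delta_{\rm walk}$. $\square$

### 4.2. A decoy

For the rest of the section, assume case (2) of Theorem 1.2. We will reduce the swing of the preceding example by offering the players moves into a second walk, the *decoy*. These moves will be correct without the cube but will bring no gain with it. They therefore change the evaluation while preserving the solutions.

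Put
$$\ell=\ell(\delta_*),\qquad m=1-t\ell,\qquad c=\ell-\Delta(\ell),\qquad a_*=\frac{\ell h}2,\qquad b_*=1-\ell(s_*-1).$$
Equation (1.2) says that $b_*-a_*=\delta_*$. Since $\delta_*>0$, we have $\ell>1/(1+t)$, and so $m<\ell$ and $c<\ell$. Identity (A.1) of the appendix gives
$$\frac c\ell+y\,\frac{1-c}m=h.\tag{4.1}$$

**Lemma 4.2.** *We have $\ell s_*>1$. Consequently,*
$$t\ell<a_*<c,\qquad \frac h{2s_*}<a_*<b_*<\frac1{s_*}.$$

*Proof.* Since $\Delta(\ell)\le\delta_*$, we have
$$c-a_*\ \ge\ \ell-b_*\ =\ \ell s_*-1,\tag{4.2}$$
with equality if $\ell<1/\omega$.

If $\ell=1/\omega$, then $\ell s_*>1$ by (3.1). Suppose that $\ell<1/\omega$ and $\ell s_*\le1$. Equality in (4.2) gives $c/\ell\le h/2$. By (4.1), the sum $r=c/\ell+(1-c)/m$ satisfies $\bar u(r)=c/\ell$. Hence $r\le s_*\le1/\ell$. But $m<\ell$ gives $r>1/\ell$, a contradiction.

The remaining inequalities follow from $\ell s_*>1$, from (4.2), and from $t<h-1<h/2$. $\square$

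The decoy is the walk on a finite set $Z'$ that contains $0,t\ell,c,\ell,1$ and no point of $(c,\ell)$. Define two functions on it.

- Let $\hat u(z)=z/\ell$ on $[0,\ell]$, extended linearly on $[\ell,1]$ to $\hat u(1)=\omega$.
- Let $\hat v(z)=(1-z)/m$ on $[t\ell,1]$, extended linearly on $[0,t\ell]$ to $\hat v(0)=\omega$.

**Lemma 4.3.** *The pair $(\hat u,\hat v)$ is a solution for the decoy.*

*Proof.* Both functions are concave, since $m<\ell\le1/\omega$.

By (4.1), $\hat u=h-y\hat v$ at $c$, so $\hat u\ge f(\hat v)$ on $[0,c]$. On $[\ell,1]$ we have $\hat u\ge1\ge f(\hat v)$. The only possible corner of $\hat u$ is $\ell$. There $\hat v=(1-\ell)/m\le t$, because $(1+t)\ell\ge1$, and so $\hat u=1=f(\hat v)$. Thus $\hat u=\mathcal A\hat v$.

The only possible corner of $\hat v$ is $t\ell$, where $\hat v=1=h-y\hat u$. Hence $\hat v\ge f(\hat u)$ on $[t\ell,1]$, while $\hat v\ge1$ on $[0,t\ell]$. Thus $\hat v=\mathcal B\hat u$. $\square$

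### 4.3. Games with nearly critical swing

*Proof of sharpness in Theorem 1.2(2).* Let $\delta>\delta_*$. We use Section 4.1 with $s=s_*$, so that $a=h/(2s_*)$. By Lemma 4.2, we can choose $a'$ and $b'$ with
$$a<a'<a_*<b_*<b'<1/s_*,\qquad b'-a'<\delta.$$
Then $1-b'<\ell(s_*-1)<t\ell$. Choose $b>1/s_*$ so close to $1/s_*$ that Lemma 4.1 applies and
$$(1-b')/\ell<s_*(1-b).\tag{4.3}$$

Take the sets $Z$ and $Z'$ so that every step, except across the prescribed gaps, has length at most $\eta$. Include in $Z'$ the points $a'$ and $1-b'$, both of which are less than $c$. Write $D(z)$ for the position $z$ of the decoy. Write $D'(z)$ for that position in a second copy with the players exchanged. Their evaluations are $z$ and $1-z$.

*The game.* Start with the walk on $Z$, and turn the four endpoints of its two gaps into player positions. At such a point $z$, the player named below may enter a decoy. The alternative is a new chance position $z^\circ$, which takes the step that the walk would have taken from $z$.

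| Point | Player | Decoy option |
|---|---|---|
| $1-b$ | A | $D(1-b')$ |
| $1-a$ | B | $D'(a')$ |
| $a$ | A | $D(a')$ |
| $b$ | B | $D'(1-b')$ |

This game ends with probability one, and it is symmetric under exchange of the players.

*The game is undetermined.* For small $|\varepsilon|$, define $(u,v)=(U_{s_*-\varepsilon},V_{s_*+\varepsilon})$ on $Z$, with the same values at $z^\circ$ as at $z$. On the decoys use $(\hat u,\hat v)$ and its mirror image. Since $\rho(s_*)=1$, Lemmas 4.1 and 4.3 show that the equations for a solution hold at every chance position.

At $D(a')$ we have
$$u=\frac{a'}\ell<\frac h2=U_{s_*}(a),\qquad v\ge\frac{h-u}y>\frac h{2y}=V_{s_*}(a).$$
So for small $|\varepsilon|$, the successor $a^\circ$ of $a$ both maximizes $u$ and minimizes $v$.

At $D'(1-b')$, the inequalities $1-b'<t\ell$ and (4.3) give
$$u\ge1=u(b),\qquad v=\frac{1-b'}\ell<V_{s_*}(b).$$
So for small $|\varepsilon|$, the successor $b^\circ$ of $b$ both minimizes $u$ and maximizes $v$.

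Thus $u=M_Au$ and $v=M_Bv$ at $a$ and $b$, and by symmetry at the other two player positions. The inequalities $u\ge f(v)$ and $v\ge f(u)$ hold there by Lemma 4.1. Every small $\varepsilon$ therefore gives a different solution.

*The swing is at most $\delta$.* Let $\pi$ be the piecewise linear function sending
$$0,\ 1-b,\ 1-a,\ a,\ b,\ 1\qquad\text{to}\qquad 0,\ 1-b',\ 1-a',\ a',\ b',\ 1.$$
Its slope lies in $(0,1)$ on the two gaps and exceeds $1$ elsewhere. Hence $\pi$ is concave at $a$ and $1-b$, where A moves, and convex at $b$ and $1-a$, where B moves.

Assign the value $\pi(z)$ to each $z\in Z$. Assign to each $z^\circ$ the mean of $\pi$ over its successors, and to the decoy positions their evaluations. At each player position $z$, the decoy option has value $\pi(z)$. By the concavity and convexity just noted, it is at least as good for the mover as $z^\circ$. So the assigned function $P$ satisfies $P=M_AP$, and Lemma 2.1 shows that it is the evaluation.

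A chance move in a decoy changes the evaluation by at most $\max(\Delta(\ell),\eta)\le\max(\delta_*,\eta)$. Any other chance move changes it by at most the difference between the values of $\pi$ at the two successors. This is at most $b'-a'+O(\eta)$, since $\pi$ does not depend on $\eta$. For small $\eta$, the swing is less than $\delta$. $\square$

*Proof of Theorem 1.1.* The standard cube falls under Theorem 1.2(2), with $h=3/2$, $t=1/4$, $\omega=1$ and
$$\Delta(\ell)=\frac{3\ell(5\ell-4)}{2(9\ell-4)}.$$
Equation (1.2) reads $\delta+\frac78\ell(\delta)=1$. Since $\Delta(1)+\frac78>1$, its solution has $\ell=\ell(\delta_*)<1$ and $\delta_*=\Delta(\ell)$. Substituting gives
$$123\ell^2-148\ell+32=0.$$
The root in $[4/5,1]$ is $\ell=(74+2\sqrt{385})/123$, and so
$$\delta_*=1-\frac78\ell=\frac{233-7\sqrt{385}}{492}.\qquad\square$$

## 5. Concluding remarks; limitations and future work

The parity effect found in [JLM+] fades for every raising cube in the Brownian model. In finite games, the curves $y+1/y=2x$ and $y=2x+1$ divide $R_+$ into three regions. In the first the effect always fades. In the second it must fade up to an explicit critical swing. In the third it can persist with arbitrarily small swings.

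Our results do not decide whether backgammon itself is determined.

- We ignore gammons, and we allow a double at every position rather than only before a player's own roll.
- Swing is a worst-case quantity, and single rolls in backgammon can change the evaluation by much more than $\delta_*$.

Two questions remain open.

- For games of pure chance that need not be walks, Theorems 1.1 and 1.3 place the critical swing of the standard cube between $0.1944\ldots$ and $2/9$. We have not determined its value.
- It would be useful to have a criterion for determinacy that tolerates large jumps when they are rare, perhaps in terms of the mean jump size used in [Hig].

## Appendix A. Proofs of auxiliary results

*Proof of (2.1).* The relations $h=1+yt$, $0<t<1$ and $h\le\omega(1+y)/2$ are immediate from the definitions.

If $x\ge1$, then $\omega=1<1+t$ and $t\le(y-1)/(2y)$. So $m_0=\omega m_0\ge(1+y)/(2y)>1/2$.

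If $x<1$, then
$$1+t-\omega=\frac{x(y-1)}{y(1+x)}>0,\qquad m_0=\frac{y+x}{2y}>\frac12,\qquad \omega m_0=\frac{y+x}{y(1+x)}\ge\frac{1+y}{2y}.$$

In both cases $1/(\omega m_0)\le2y/(1+y)\le(1+y)/2$. $\square$

*Proof of Lemma 2.3.* We have $m\le1/(1+t)<1/\omega$. By Corollary 2.2 with $\psi=p/m$, it suffices to show $f(v)\le p/m$. There are three cases.

If $q\le t\ell$, then $p/m\ge1\ge f(v)$.

If $q\ge1/2$, then
$$f(v)\le\omega\Big(\frac{1+y}2-yq\Big)\le\omega p\le\frac pm.$$

If $t\ell<q<1/2$, then $q<\ell$, and so $v\ge q/\ell$. Also $ym-\ell=y-\ell h\ge0$ by (2.1). Hence
$$f(v)\le1-\frac{y(q-t\ell)}\ell\le1-\frac{q-t\ell}m=\frac pm.\qquad\square$$

*Proof of Lemma 3.1.* For $1/(1+t)\le\ell\le1/\omega$ and $m=1-t\ell$, expanding (1.1) gives
$$h-y\,\frac{1-\ell+\delta}m-\frac{\ell-\delta}\ell=\Big(\frac ym-\frac1\ell\Big)\big(\Delta(\ell)-\delta\big).\tag{A.1}$$
The first factor on the right is positive, since $m\le\ell$.

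Call $\ell\in[\ell(\delta),1/\omega]$ *good* if a $k_0$ as in the lemma exists. The value $1/\omega$ is good by (2.3), and any value in this interval above a good value is good.

Let $\ell$ be good and $m=1-t\ell$. We claim that $\ell'\in[\ell(\delta),1/\omega]$ is good whenever
$$h-y\,\frac{1-\ell'+\delta}m\ \ge\ \frac{\ell'-\delta}{\ell'}.\tag{A.2}$$
By Lemma 2.3, $v_{k-1}\le q/m$ for all large $k$, uniformly over games with swing at most $\delta$. Put $\varphi=\min(1,p/\ell')$. Then $\varphi\le u_k$ at the terminal positions. Consider any other position.

If $p\ge\ell'-\delta$, then (A.2) and $y/m>1/\ell'$ give $h-yq/m\ge p/\ell'$. Hence $u_k\ge f(v_{k-1})\ge\varphi$.

If $p<\ell'-\delta$, then $\varphi=M_A\varphi$. At a chance position this holds because all successors have $p\le\ell'$. At a player position it holds because $\varphi$ is a nondecreasing function of $p$.

Lemma 2.1 now gives $u_k\ge\varphi$. The bound for $v_k$ follows by symmetry, which proves the claim.

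Let $\ell_0$ be the infimum of the good values, and suppose that $\ell_0>\ell(\delta)$. Then $\Delta(\ell_0)>\delta$, so by (A.1) the inequality (A.2) is strict at $\ell=\ell'=\ell_0$. By continuity, it holds for some good $\ell$ and some $\ell'\in[\ell(\delta),\ell_0)$. This contradicts the definition of $\ell_0$, so $\ell_0=\ell(\delta)$.

Finally, every solution satisfies $u\ge u^-$ and $v\ge v^-$. It therefore satisfies the bounds for every good $\ell$, and hence for $\ell(\delta)$. $\square$

## References

[Con] A. Condon, *The complexity of stochastic games*, Information and Computation 96 (1992), pp. 203–224.

[Flo] B. Floyd, *Riding the tiger*, Backgammon Times, 1982.

[Hig] M. Higgins, *Cube handling in backgammon money games under a jump model*, arXiv:1203.5692 (2012).

[Jan] R. Janowski, *Take-points in money games*, 1993.

[JLM+] H. Ju, D. Leifer, S. J. Miller, S. A. Padmanabhan, C. Sun, L. Tichi, B. Tocher and K. Wallace, *Optimal doubling thresholds in backgammon-like stochastic games*, arXiv:2410.19178 (2024).

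[KS] E. B. Keeler and J. Spencer, *Optimal doubling in backgammon*, Operations Research 23 (1975), pp. 1063–1071.

[Sha] L. S. Shapley, *Stochastic games*, Proceedings of the National Academy of Sciences 39 (1953), pp. 1095–1100.

[Tho] A. C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proceedings of the American Mathematical Society 14 (1963), pp. 438–443.

[Zar] D. Zare, *Backgammon ends*, https://people.math.harvard.edu/~ctm/expositions/html/bgends.html.

[ZK] N. Zadeh and G. Kobliska, *On optimal doubling in backgammon*, Management Science 23 (1977), pp. 853–858.
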